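# Short convergence proofs and a counterexample for a modified feasible semi-smooth asymptotically Newton method

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Chen and Pan stated a global and a superlinear convergence theorem for a feasible semi-smooth Newton method for complementarity problems. We show that the global theorem is false: the method can cycle between two nonstationary points of a smooth, strongly monotone problem. We give a short proof of its conclusion under an additional descent hypothesis, which the original argument uses without justification. We prove the superlinear theorem at full strength by a short direct argument. Its hypothesis is that the iterates accumulate at a BD-regular solution. Throughout, the residual map is semi-smooth and its squared norm is continuously differentiable.

**MSC:** 90C33

**Keywords:** complementarity problems; semi-smooth Newton method; global convergence; superlinear convergence; counterexample

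## 1 Introduction

Given a continuously differentiable map $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem asks for a point $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$
Let $\phi(u,v)$ be a function that vanishes exactly when $u\ge0$, $v\ge0$ and $uv=0$. Put $\Phi_i(x)=\phi(F_i(x),x_i)$ and $\Psi=\frac12\|\Phi\|^2$. Then (1) leads to the problem
$$\min\{\Psi(x):x\in X\},\qquad X=\mathbb R^n_+ . \tag{2}$$
As in [1], we assume throughout that

**(H1)** $\Phi$ is semi-smooth;

**(H2)** $\Psi$ is continuously differentiable on $\mathbb R^n$.

Sun, Womersley and Qi [2] proposed to solve (2) by combining a projected Newton direction with a projected gradient direction. A related trust-region method appears in [3]. To describe the directions, fix $\eta\in(0,1)$, $p_1>0$, $p_2>2$ and $\sigma\in(0,\frac12)$. For $x\in X$ with $\Psi(x)>0$, choose $V$ in the generalized Jacobian $\partial_B\Phi(x)$ and set
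$$g=\nabla\Psi(x),\qquad \gamma=\min\{1,\eta\Psi(x)/\|g\|^2\},\qquad d_G=-\gamma g,$$
with $\gamma=1$ if $g=0$. Let $d_N$ satisfy
$$\Phi(x)+Vd_N=0,\qquad -g^Td_N\ge p_1\|d_N\|^{p_2} \tag{3}$$
if this is possible, and let $d_N=d_G$ otherwise. With $\Pi$ the projection onto $X$ and $\lambda\in(0,1]$, put
$$N(\lambda)=\Pi(x+\lambda d_N)-x,\qquad G(\lambda)=\Pi(x+\lambda d_G)-x .$$
The trial step $D(\lambda)$ is a minimizer of
$$q(d)=\tfrac12\|\Phi(x)+Vd\|^2$$
on the segment joining $N(\lambda)$ and $G(\lambda)$. In [2] the step is accepted if
$$\Psi(x+D(\lambda))\le\Psi(x)+\sigma g^TG(\lambda). \tag{4}$$
Ma, Chen and Pan [1] use instead the test
$$\Psi(x+D(\lambda))\le\Psi(x)+\sigma g^TN(\lambda). \tag{5}$$
They assert that every accumulation point of the resulting iterates solves (2) [1, Theorem 1], and that convergence to a BD-regular solution is superlinear [1, Theorem 2].

**The first assertion is false, so it cannot be proved at full strength.** The argument in [1] applies its Lemma 5, which holds near a BD-regular solution, near a point that has been assumed not to be a solution. Our results are as follows.

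- Theorem 1 proves the asserted conclusion when the descent inequality of that lemma is assumed along the iterates. Without this hypothesis, it proves that an accumulation point is stationary if the steps taken along the corresponding subsequence tend to zero.
- Theorem 2 is the second assertion, with no added hypothesis. The proof in [1] needs two lemmas imported from [2] and a further proposition [1, Lemmas 5 and 6, Proposition 1]. We replace all three by the observation that, near a BD-regular solution, $q(d)=\frac12\|V(d-d_N)\|^2$ measures the distance from $d$ to the Newton step.
- Theorem 3 disproves the first assertion, even if $F$ is strongly monotone and "solution" is weakened to "stationary point".

The comparison of values of $q$ along the segment comes from [2] and is also used in [1, (8)]. Theorem 1(c) is the global result of [2], which our proof also covers. The estimate for the unprojected Newton step is due to Qi and Sun [4], and the argument that a fast step passes an Armijo test with $\sigma<\frac12$ is standard; see [5]. No convergence result from these papers is used below.

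Section 2 contains two lemmas and the algorithm. Section 3 gives the convergence proofs, and Section 4 the counterexamples.

## 2 The algorithm and preliminaries

The set $\partial_B\Phi(x)$ consists of the limits of Jacobians $\Phi'(y)$ as $y\to x$ through points of differentiability. Since $\Phi$ is locally Lipschitz, $\partial_B\Phi$ is locally bounded and has a closed graph. The chain rule and (H2) give $g=V^T\Phi(x)$. The map $\Phi$ is *BD-regular* at $x^*$ if every matrix in $\partial_B\Phi(x^*)$ is nonsingular.

Semi-smoothness at $x^*$ gives $Vu'\to\Phi'(x^*;u)$ as $t\downarrow0$ and $u'\to u$, with $V\in\partial_B\Phi(x^*+tu')$ [4]. By the Lipschitz property, $(\Phi(x^*+tu')-\Phi(x^*))/t$ has the same limit. Compactness of the unit sphere then yields the usual working form of the definition:
$$\Phi(x)-\Phi(x^*)-V(x-x^*)=o(\|x-x^*\|),\quad\text{uniformly in }V\in\partial_B\Phi(x). \tag{6}$$

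A point $x\in X$ is *stationary* if $g_i\ge0$ and $x_ig_i=0$ for all $i$. Define
$$\omega(x)=\gamma\sum_i g_i\min\{x_i,g_i\}.$$
This function is continuous and nonnegative on $X$, and it vanishes exactly at the stationary points.

**Lemma 1** *For every $\lambda\in(0,1]$ we have $g^TG(\lambda)\le-\lambda\,\omega(x)$.*

*Proof* We have $G_i(\lambda)=-\min\{x_i,\lambda\gamma g_i\}$ and $0<\lambda\gamma\le1$. Hence $g_iG_i(\lambda)\le-\lambda\gamma g_i\min\{x_i,g_i\}$, with equality if $g_i\le0$. Sum over $i$. ∎

**Lemma 2** *Let $B\subset X$ be bounded and let $\delta>0$. There is $\lambda_0\in(0,1]$ such that both (4) and (5) hold whenever $x\in B$, $0<\lambda\le\lambda_0$ and $g^TE(\lambda)\le-\delta\lambda$ for some $E\in\{N,G\}$.*

*Proof* On $B$, the quantities $g$, $V$ and $d_G$ are bounded. So is $d_N$, because (3) implies $p_1\|d_N\|^{p_2-1}\le\|g\|$. Thus every $d$ on the segment joining $N(\lambda)$ and $G(\lambda)$ is $O(\lambda)$. By (H2), both $\Psi(x+d)$ and $q(d)$ equal $\Psi(x)+g^Td+o(\lambda)$, uniformly on $B$.

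Let $T\in\{N,G\}$. The point $\sigma T(\lambda)+(1-\sigma)E(\lambda)$ lies on the segment, on which $D(\lambda)$ minimizes $q$. Therefore
$$\Psi(x+D(\lambda))\le\Psi(x)+\sigma g^TT(\lambda)-(1-\sigma)\delta\lambda+o(\lambda).$$
The last two terms have a negative sum for small $\lambda$. ∎

**Algorithm 1** (Ma, Chen and Pan [1])

**Step 1.** Choose $\rho\in(0,1)$ and $x_0\in X$, and set $k=0$.

**Step 2.** Stop if $\Psi(x_k)=0$. Otherwise choose $V_k\in\partial_B\Phi(x_k)$, and form $g_k,N_k,G_k,D_k$ as in Section 1.

**Step 3.** Let $\lambda_k$ be the largest of $1,\rho,\rho^2,\dots$ that satisfies (5).

**Step 4.** Set $x_{k+1}=x_k+D_k(\lambda_k)$, increase $k$ by one, and return to Step 2.

All iterates lie in $X$ by convexity. By Lemmas 1 and 2, Step 3 terminates at every nonstationary point.

**Remark 1** In [1] the condition on $\sigma$ is written as $0<\sigma<1/h$ with $h>2$, which amounts to $\sigma\in(0,\frac12)$. The stopping rule there is $\Psi(x_k)<\epsilon$. We use the exact rule, as asymptotic statements require. An infinite run with $\epsilon>0$ is also a run of Algorithm 1.

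## 3 The convergence analysis of the algorithm

We start with the corrected global theorem. The hypothesis in part (a) is the inequality used in [1, (12) and (13)].

**Theorem 1** *Let $\{x_k\}$ be an infinite sequence generated by Algorithm 1, and suppose that $x_k\to\tilde x$ along an infinite index set $K$.*

*(a) If there is $c>0$ such that*
$$g_k^TN_k(\lambda)\le-c\lambda\Psi(x_k)\quad\text{for all large }k\text{ and all }\lambda\in(0,1], \tag{7}$$
*then $\tilde x$ solves (1) and (2).*

*(b) If $x_{k+1}-x_k\to0$ along $K$, then $\tilde x$ is stationary. In particular, if the whole sequence converges, its limit is stationary.*

*(c) If Step 3 uses (4) in place of (5), then $\tilde x$ is stationary, with no further hypothesis.*

*Proof* (a) By (5) and (7), $\Psi(x_k)-\Psi(x_{k+1})\ge\sigma c\lambda_k\Psi(x_k)$ for large $k$. Since $\Psi\ge0$, it follows that $\lambda_k\Psi(x_k)\to0$. If $\Psi(\tilde x)>0$, Lemma 2 with $E=N$ and $\delta=c\Psi(\tilde x)/2$ gives $\lambda_k\ge\rho\lambda_0$ for large $k\in K$. This is a contradiction, so $\Psi(\tilde x)=0$.

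(b), (c) Suppose that $\delta=\omega(\tilde x)/2$ is positive. For large $k\in K$, Lemmas 1 and 2 give $\lambda_k\ge\rho\lambda_0$ and
$$g_k^TG_k(\lambda_k)\le-\delta\rho\lambda_0. \tag{8}$$
In case (c), $\Psi(x_k)$ is nonincreasing and falls by at least $\sigma\delta\rho\lambda_0$ infinitely often, which is impossible.

In case (b), put $s_k=x_{k+1}-x_k$. Since $s_k$ minimizes $q$ on a segment containing $G_k(\lambda_k)$,
$$0\le(\Phi(x_k)+V_ks_k)^TV_k\,(G_k(\lambda_k)-s_k)=g_k^TG_k(\lambda_k)+o(1)$$
along $K$. This contradicts (8). ∎

The next result is [1, Theorem 2]. Its proof does not use Theorem 1 or either lemma.

**Theorem 2** *Let $x^*$ be an accumulation point of an infinite sequence $\{x_k\}$ generated by Algorithm 1. If $\Phi(x^*)=0$ and $\Phi$ is BD-regular at $x^*$, then $\{x_k\}$ converges to $x^*$ Q-superlinearly.*

*Proof* Consider one iteration from a point $x\in X$ with $r=\|x-x^*\|>0$ small. All estimates are uniform in the choice of $V$. Since $\partial_B\Phi$ is locally bounded with closed graph, BD-regularity implies that $V$ and $V^{-1}$ are bounded near $x^*$. By (6), the Newton step $u=-V^{-1}\Phi(x)$ satisfies
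$$x+u-x^*=o(r). \tag{9}$$
Hence $\|u\|$ and $\|\Phi(x)\|=\|Vu\|$ are of exact order $r$, and $-g^Tu=2\Psi(x)$ is of exact order $r^2$. As $p_2>2$, condition (3) holds with $d_N=u$.

Write $N=N(1)$ and $D=D(1)$. The point $x+N$ is the nearest point of $X$ to $x+u$, and $x^*\in X$. Therefore
$$\|N-u\|\le\|x+u-x^*\|=o(r).$$
Since $q(d)=\frac12\|V(d-u)\|^2$, the inequality $q(D)\le q(N)$ gives
$$\|D-u\|\le\|V^{-1}\|\,\|V\|\,\|N-u\|=o(r).$$
Together with (9), this shows that $x+D-x^*=o(r)$.

For $\lambda=1$, the left side of (5) is thus $o(r^2)$, because $\Phi$ is locally Lipschitz. Since $g=O(r)$, the right side is
$$\Psi(x)+\sigma g^Tu+o(r^2)=(1-2\sigma)\Psi(x)+o(r^2).$$
As $\sigma<\frac12$, the full step is accepted, and the next iterate lies at distance $o(r)$ from $x^*$.

In particular, on a small ball about $x^*$ each iteration at least halves the distance to $x^*$. Some iterate enters this ball. Hence $x_k\to x^*$ and $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$. ∎

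**Remark 2** In the situation of Theorem 2, hypothesis (7) holds automatically. Indeed, $x+\lambda(x^*-x)\in X$, so
$$\|N(\lambda)-\lambda u\|\le\lambda\|x+u-x^*\|.$$
This gives $g^TN(\lambda)=-2\lambda\Psi(x)+\lambda\,o(r^2)$, uniformly in $\lambda$.

Now suppose that all solutions of (1) are BD-regular and that $\{x_k\}$ has an accumulation point. Then (7) is *necessary and sufficient* for every accumulation point to solve (1). In this setting, the hypothesis of Theorem 1(a) cannot be weakened.

## 4 Counterexamples

We use the Fischer–Burmeister function [6], with the sign convention
$$\phi(u,v)=u+v-\sqrt{u^2+v^2}.$$
It is well known to satisfy (H1) and (H2); see [5, 7]. We need two special values:

- if $u<0$ and $v=0$, then $\phi=2u$ and $\nabla\phi=(2,1)$;
- if $u=0$ and $v>0$, then $\phi=0$ and $\nabla\phi=(1,0)$.

**Example 1** Let $n=1$ and $F(x)=x^2-x-2$. The only solution of (1), and hence of (2), is $x=2$. At $x_0=0$ we have $\Phi=-4$, $V=-1$ and $g=4$. Both $d_N$ and $d_G$ are negative, so $N(1)=G(1)=D(1)=0$. Tests (4) and (5) hold with equality, and $x_k=0$ for all $k$.

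This already refutes [1, Theorem 1], for every choice of parameters. It also shows that "stationary" cannot be replaced by "a solution" in Theorem 1(b) or (c). The next theorem shows that Algorithm 1 does not even guarantee stationarity.

**Theorem 3** *Let $\phi$ be the Fischer–Burmeister function. For every admissible choice of $\rho,\eta,\sigma,p_1,p_2$, there are a $C^\infty$, globally Lipschitz, strongly monotone map $F:\mathbb R^3\to\mathbb R^3$ and a starting point for which Algorithm 1 alternates forever between two nonstationary points.*

*Proof* **The map.** Put $s=\eta/6$, $\mu=5/s$, $a=(s,0,0)^T$ and $b=(0,s,0)^T$. Let $S$ be the matrix that exchanges the first two coordinates, and let
$$J=\begin{pmatrix}1&2&3\\-2&1&-11/2\\-3&11/2&1\end{pmatrix},\qquad A=J-\mu I .$$
Note that $J+J^T=2I$ and $\mu>1$.

Choose a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[s/2,\infty)$, and satisfies $t|\chi'(t)|\,\|A\|\le\frac12$. For instance, take $\chi(t)=\theta(\kappa\log(2t/s))$ for $t>0$. Here $\theta:\mathbb R\to[0,1]$ is smooth, equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$, and $\kappa>0$ is small. Define
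$$R(x)=\chi(\|x-a\|)\,A(x-a),\qquad F(x)=\mu x-(5,5,1)^T+R(x)+SR(Sx).$$
Then $F(Sx)=SF(x)$. The last two terms of $F$ are supported in the disjoint balls of radius $s/2$ about $a$ and $b$.

On the first ball, $F'=(1-\chi)\mu I+\chi J+W$ with $\|W\|\le\frac12$. Hence $v^TF'v\ge\frac12\|v\|^2$ there. The same bound holds on the second ball by symmetry, and $F'=\mu I$ elsewhere. Thus $F$ is strongly monotone and globally Lipschitz. The unique solution of (1) is $(s,s,s/5)^T$, where $F$ vanishes.

**The step from $a$.** We have $F(a)=(0,-5,-1)^T$ and $F'(a)=J$. The map $\Phi$ is smooth near $a$, and
$$\Phi(a)=\begin{pmatrix}0\\-10\\-2\end{pmatrix},\qquad V=\begin{pmatrix}1&2&3\\-4&3&-11\\-6&11&3\end{pmatrix},\qquad g=52\begin{pmatrix}1\\-1\\2\end{pmatrix},\qquad \Psi(a)=52 .$$
Since $g_2<0$, the point $a$ is not stationary. As $\det V=208$, the Newton equation has the unique solution $(1,1,-1)^T$. Assume for now that
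$$104\ge p_1 3^{p_2/2}, \tag{10}$$
so that (3) holds and $d_N=(1,1,-1)^T$. Also $\gamma=\eta/312$ and $d_G=(-s,s,-2s)^T$. Writing $N=N(1)$ and $G=G(1)$, we obtain
$$N=(1,1,0)^T,\qquad g^TN=0,\qquad VN=(3,-1,5)^T,$$
$$G=b-a,\qquad g^TG=-104s,\qquad VG=s(1,7,17)^T .$$
The derivative of the convex function $q$ at $G$ in the direction $N-G$ is
$$(\Phi(a)+VG)^T(VN-VG)=185s-339s^2 .$$
It is positive because $0<s<\frac16$. Hence $G$ is the unique minimizer of $q$ on the segment, and $a+D(1)=b$. By symmetry,
$$\Psi(b)=\Psi(a)=\Psi(a)+\sigma g^TN .$$
So (5) holds with $\lambda=1$, and the algorithm moves from $a$ to $b$. By symmetry again, $b$ is not stationary and the algorithm moves from $b$ to $a$.

**General $p_1,p_2$.** If (10) fails, replace $F$ by $\tau F(\cdot/\tau)$ and $a,b$ by $\tau a,\tau b$, where $\tau>0$. Since $\phi$ is positively homogeneous, $V$ and $\gamma$ are unchanged. The vectors $\Phi$ and $g$ and all directions are multiplied by $\tau$, and $\Psi$ by $\tau^2$. Condition (10) becomes $104\tau^2\ge p_1(\sqrt3\,\tau)^{p_2}$, which holds for small $\tau$ because $p_2>2$. ∎

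The parameters used in [1, Section 4] are $\eta=0.6$, $p_1=10^{-6}$ and $p_2=2.2$, and they satisfy (10). The cycle is then
$$(0.1,0,0)\longleftrightarrow(0,0.1,0),$$
with $\Psi=52$ throughout, so no tolerance $\epsilon\le52$ stops it. The map $\Phi$ is BD-regular at both points. Hence the hypothesis $\Phi(x^*)=0$ cannot be dropped from Theorem 2.

## 5 Conclusions

Theorem 1 of [1] is false as stated, even for smooth, strongly monotone problems. Its conclusion holds under the descent hypothesis (7). This hypothesis is also necessary for every accumulation point to solve (1), provided that an accumulation point exists and all solutions are BD-regular. Returning to the test (4) of [2] makes every accumulation point stationary. Theorem 2 of [1] holds at full strength, and follows from semi-smoothness, the nearest-point property of the projection and the single inequality $q(D)\le q(N)$.
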